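\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cqed}{\renewcommand{\qedsymbol}{$\lrcorner$}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tw}{\mathtt{tw}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Ww}{\mathcal{W}}

\title{Tree decompositions of almost quadratic width\\ in truly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fomin, Lokshtanov, Pilipczuk, Saurabh, and Wrochna showed that, given an $n$-vertex graph and an integer $k$, one can in time $\Oh(k^7\cdot n\log n)$ find a tree decomposition of width $\Oh(k^2)$ or conclude that the treewidth is at least $k$. We prove that, at the price of a subpolynomial factor in the width, the running time can be made linear and independent of $k$. Given a graph with $n$ vertices and $m$ edges and an integer $k$, our algorithm runs in time $\Oh(n+m)$ on a word RAM, and finds a tree decomposition of width $k^{2+o(1)}$ or correctly concludes that the treewidth is at least $k$. It is deterministic and works for all values of $k$. To our knowledge, the best width previously achieved in time $\Oh(n+m)$ was $2^{\Oh(k)}$, due to Korhonen, Lokshtanov, and Saurabh (2026).
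\end{abstract}

\section{Introduction}\label{sec:intro}

Most algorithms for graphs of small treewidth start from a tree decomposition, and so they can be no faster than the procedure that finds one. When the main algorithm is exponential in the width, this is rarely an obstacle: Korhonen's $2$-approximation~\cite{Kor21} runs in time $2^{\Oh(k)}\cdot n$. Matters are different when the dependence on the width should be polynomial. For this setting, Fomin, Lokshtanov, Pilipczuk, Saurabh, and Wrochna~\cite[Theorem~1.1]{FLPSW} gave an algorithm that finds a decomposition of width $\Oh(k^2)$ in time $\Oh(k^7\cdot n\log n)$, or concludes that the treewidth is at least $k$. They asked whether the exponent of $k$ can be lowered, and whether a polynomial approximation is possible without the factor $\log n$.

The most one can hope for in this direction is time $\Oh(n+m)$, with no dependence on $k$. Bumpus et al.~\cite{Bumpus} recently started a study of such \emph{truly linear} parameterized algorithms, allowing also an additive term $f(k)$. Korhonen, Lokshtanov, and Saurabh~\cite{KLS} then proved a truly linear version of Courcelle's theorem. Its main ingredient is an $\Oh(n+m)$-time algorithm that returns a decomposition of width $2^{\Oh(k)}$. Thus optimal running time has so far come with an exponential loss in the width.

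\paragraph*{Our contribution.} We show that the optimal running time and almost quadratic width can be achieved together. We work on a word RAM with words of length $\Theta(\log n)$, as in~\cite{KLS}.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a graph $G$ with $n$ vertices and $m$ edges and a positive integer $k$, runs in time $\Oh(n+m)$ and either returns a tree decomposition of $G$ of width at most $k^{2+o(1)}$, or correctly concludes that $\tw(G)\geq k$.
\end{theorem}

The constant in the running time is absolute. The width is at most $k^2\cdot 2^{\Oh(\log^{6/7}k)}$ for $k\geq 2$, and the decomposition is listed explicitly, with bags of total size $\Oh(n)$. Compared with~\cite{KLS}, the width drops from exponential to polynomial. Compared with~\cite{FLPSW}, the time drops from $\Oh(k^7\cdot n\log n)$ to $\Oh(n+m)$, while the width grows by a factor $k^{o(1)}$; we do not know how to avoid this factor. Graphs with more than $kn$ edges can be rejected at once, so the running time is also $\Oh(kn)$. This answers Question~3 of~\cite{FLPSW}, with linear dependence on $k$.

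The proof uses a slower but more accurate algorithm as a subroutine. As we have no published reference for it, we include a proof.

\begin{theorem}\label{thm:inner}
There is a deterministic algorithm that, given an $n$-vertex graph $G$ and an integer $k\geq 2$, runs in time $k^{\Oh(1)}\cdot n$ and either returns a tree decomposition of $G$ of width at most $k^{1+o(1)}$, or correctly concludes that $\tw(G)\geq k$.
\end{theorem}

Like Korhonen et al.~\cite{KLS}, we first contract the graph until a slower algorithm becomes affordable. There are two new ingredients.

The first concerns small components attached to vertices of high degree. In~\cite{KLS} these are grouped by their neighborhoods, which loses a factor exponential in $k$. We instead let their neighbors absorb them, following a schedule determined by the degrees. For every $s\geq k$, this yields in linear time a minor with $\Oh((n+m)/s)$ vertices whose decompositions lift with a loss of only $\Oh(s\log s)$.

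Taking for $s$ a large power of $k$ and applying Theorem~\ref{thm:inner} would already give polynomial width, with a large exponent. To reach exponent $2$ we take $s=k^{1+o(1)}$. This is just enough to pay for maximum flow computations in pieces of the minor of size $k^{\Oh(1)}$. We use these flows to compress the graph a second time, now by a large power of $k$. Done directly, the second compression would multiply the width by another factor of $k$. The second ingredient is a way of making the two losses add up instead. We compute cuts in graphs where contracted sets and original boundary vertices appear side by side, at different costs.

\paragraph*{Related work on approximating treewidth.} The best known polynomial-time approximation ratio is $\Oh(\sqrt{\log k})$, due to Feige, Hajiaghayi, and Lee~\cite{FHL}. Bodlaender's exact algorithm~\cite{Bod96} and the constant-factor approximations of~\cite{BDDFLP,Kor21} are linear in $n$ and exponential in $k$. A ratio polylogarithmic in $n$ can be achieved in time $m^{1+o(1)}$~\cite{BPS}, and ratio $\Oh(\log n)$ in time $k^3m\log^{\Oh(1)}n$~\cite{DongYe}; see~\cite{KSJ} for recent fast algorithms for balanced separators. These last algorithms are superlinear, and on general graphs their ratios grow with $n$.

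\paragraph*{Related work on the tools.} Our separator routine is the cut-matching game~\cite{KRV}, in the version of Khandekar et al.~\cite{KKOV} and with the deterministic cut player of Chuzhoy et al.~\cite{CGLNPS}. We turn separators into decompositions following Robertson and Seymour~\cite{RS} and Reed~\cite{Reed}. Compressing a graph by cutting it into pieces with well-linked boundaries is a known method; see Chuzhoy~\cite{Chuzhoy} and, in the context of treewidth, Korhonen~\cite{Kor25}. The use of one extra flow to link a new boundary to a well-linked set is adapted from R\"acke, Shah, and T\"aubig~\cite{RST}. The proof of Theorem~\ref{thm:inner} also uses the cut-covering theorem of Kratsch and Wahlstr\"om~\cite{KW}, and a case distinction between small and large $n$ in the spirit of~\cite{BDDFLP}.

\paragraph*{Outline.} Section~\ref{sec:prelims} collects notation and known results. Section~\ref{sec:cluster} presents the contraction step and Section~\ref{sec:sep} the separator routines. We prove Theorem~\ref{thm:inner} in Section~\ref{sec:inner} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. Section~\ref{sec:concl} lists open questions.

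\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notation.} Graphs are undirected, and simple unless stated otherwise. We write $\|G\|=|V(G)|+|E(G)|$, and $N(R)$ and $N[R]$ for the open and closed neighborhoods of a vertex set $R$. Components are identified with their vertex sets. By $G_R$ we denote the graph on $N[R]$ formed by the edges of $G$ with at least one end in $R$. If the sets $R_i$ are pairwise disjoint, then $\sum_i\|G_{R_i}\|=\Oh(\|G\|)$. A \emph{separation} is a partition $(A,S,B)$ of the vertex set, possibly with empty parts, with no edge between $A$ and $B$.

Throughout, $x^{o(1)}$ stands for a quantity bounded by $2^{\Oh(\log^{6/7}x)}$. In particular, $(k^{\Oh(1)})^{o(1)}=k^{o(1)}$. All algorithms are deterministic, and $k\geq 2$.

\paragraph*{Tree decompositions.} A tree decomposition of $G$ is a tree with a bag $B_x\subseteq V(G)$ at each node $x$, such that each edge lies in a bag and the nodes containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and $\tw(G)$ is the least possible width. Its \emph{size} is the number of nodes plus the sum of the bag sizes.

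We root the tree arbitrarily, and call the highest node containing $v$ the \emph{top} of $v$. Every clique is contained in the bag at the deepest of the tops of its vertices. A purported decomposition can be verified in linear time: each vertex must have exactly one node that contains it while the parent does not, and for each edge the deeper of the two tops must contain both ends.

This allows a convenient convention. \emph{We analyze all algorithms under the promise that $\tw(G)<k$.} To remove the promise, run the algorithm for the number of steps guaranteed by the analysis, and check that it has produced a tree decomposition of the guaranteed width. If it has not, then $\tw(G)\geq k$.

We use the following standard facts; see~\cite{RS} and~\cite[Chapter~7]{book}.

\begin{lemma}\label{lem:facts}
Call a separation $(A,S,B)$ \emph{balanced for $U$} if $|A\cap U|,|B\cap U|\leq\frac23|U|$.
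\begin{enumerate}[(a)]
\item If $\tw(G)<k$, then every minor $H$ of $G$ has treewidth below $k$ and at most $k|V(H)|$ edges.
\item If $\tw(G)<k$, then every $U\subseteq V(G)$ has a balanced separation with $|S|\leq k$.
\item If every $U\subseteq V(G)$ has a balanced separation with $|S|\leq k$, then $\tw(G)\leq 4k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:known}
Given an $n$-vertex graph of treewidth below $k$, one can compute a tree decomposition
\begin{enumerate}[(a)]
\item with bags of size $\Oh(k^2)$ in time $\Oh(k^7\cdot n\log n)$~\cite{FLPSW};
\item with bags of size at most $2k$ in time $2^{\Oh(k)}\cdot n$~\cite{Kor21}.
\end{enumerate}
\end{theorem}

The next lemma is a weighted form of the usual tree partitioning argument; cf.~\cite[Lemma~3.5]{KLS}.

\begin{lemma}\label{lem:chunk}
Let $\Tt$ be a tree decomposition of $G$ of size $\sigma$ with bags of size at most $w$. Let $\mu$ assign nonnegative integers of total value $\mu(G)$ to the vertices, and let $L\geq1$. In time $\Oh(\sigma+w\mu(G)/L)$ one can compute
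\begin{itemize}
\item a set $M$ of at most $2\mu(G)/L$ nodes, called \emph{marked};
\item a partition of the vertices outside the marked bags into $\Oh(1+\mu(G)/L)$ sets $R$ with $\mu(R)<L$;
\item a tree decomposition of $G$ consisting of the marked bags and, for each $R$, one bag that is the union of $R$ and at most two marked bags.
\end{itemize}
In particular, each $N(R)$ is contained in the union of at most two marked bags.
\end{lemma}
\begin{proof}
Place the weight of each vertex at its top. Traverse $\Tt$ bottom-up, accumulating the weight; when it reaches $L$, mark the current node and pass no weight to its parent. Then close the set of marked nodes under lowest common ancestors, which at most doubles its size. Each component of $\Tt-M$ now has weight below $L$ and at most two marked neighbors. If $M=\emptyset$, return the single set $R=V(G)$.

Otherwise, fewer than $|M|$ components have two marked neighbors, and each of them forms its own group. For every $x\in M$, greedily pack the components whose only neighbor is $x$ into groups of weight below $L$, so that two consecutive groups weigh at least $L$ together. This gives $\Oh(\mu(G)/L)$ groups in total. For each group, let $R$ be the set of vertices that occur in it and in no marked bag. Replace the group by a single node whose bag is $R$ together with the adjacent marked bags.
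\end{proof}

Taking $\mu\equiv1$ and $L=w$, we obtain in linear time a decomposition with $\Oh(1+|V(G)|/w)$ bags of size at most $3w$, and of total size $\Oh(|V(G)|)$. We call this \emph{compacting}.

For $X\subseteq V(G)$, a \emph{supertorso} on $X$ is a supergraph $\widehat G$ of $G[X]$ with vertex set $X$, in which $N_G(C)$ is a clique for every component $C$ of $G-X$.

\begin{lemma}\label{lem:glue}
Given tree decompositions of a supertorso on $X$ and of $G-X$, both with bags of size at most $w$, one can compute a tree decomposition of $G$ of size $\Oh(|V(G)|)$ with bags of size at most $12w$. The time is linear in $\|G\|$ plus the sizes of the two decompositions.
\end{lemma}
\begin{proof}
For a component $C$ of $G-X$, the nodes of the second decomposition whose bags meet $C$ form a subtree. Hence one traversal yields decompositions of all the graphs $G[C]$, of linear total size. Compact each of them and add $N(C)$ to all its bags. Since $N(C)$ is a clique of the supertorso, $|N(C)|\leq w$, so the result has size $\Oh(|C|+|N(C)|)$ and bags of size at most $4w$. Attach it to a bag of the first decomposition that contains $N(C)$. Finally, compact the whole decomposition.
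\end{proof}

\paragraph*{Flows and cuts.} Let $H$ be a graph with positive integer vertex costs $c$, let $P,P'\subseteq V(H)$ be disjoint, and let $q,q'$ be positive integers. A \emph{$(q,q')$-flow} from $P$ to $P'$ is a family of paths from $P$ to $P'$ such that each vertex of $P$ starts at most one path, each vertex of $P'$ ends at most $q'$ paths, and each vertex $v$ lies on at most $q\cdot c(v)$ paths. By the max-flow min-cut theorem, the maximum number of paths equals the minimum of
\begin{equation}\label{eq:cut}
q\cdot c(S)+|P\cap B|+q'\cdot|P'\cap A|
\end{equation}
over all separations $(A,S,B)$ of $H$. Every path meets $S$, starts in $B$, or ends in $A$. Hence a maximum flow and a minimizing separation have the following \emph{tightness} property: each $v\in S$ lies on exactly $q\cdot c(v)$ paths, each vertex of $P\cap B$ starts a path, and no path is counted twice in this list.

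A minimizing separation, and the pairs of endpoints of the paths in a maximum flow, can be found in time $\Oh((|P|+1)\|H\|)$ by augmenting paths. They can also be found in time $\|H\|^{1+o(1)}$: truncate the capacities at $|P|+1$, apply the next theorem, and decompose the flow using dynamic trees~\cite{ST}.

\begin{theorem}[{\cite{detflow}, with the bound of~\cite[Theorem~6.17]{decflow}}]\label{thm:flow}
A maximum flow in a directed graph with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in time $m\cdot2^{\Oh(\log^{5/6}m\log\log m)}$.
\end{theorem}

We need two more results. The first is~\cite[Theorem~1.6]{CGLNPS} with $r=\lceil\log^{1/3}t\rceil$. A multigraph has \emph{expansion at least $\psi$} if every bipartition $(U,U')$ of its vertices is crossed by at least $\psi\cdot\min(|U|,|U'|)$ edges.

\begin{theorem}[\cite{CGLNPS}]\label{thm:player}
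There are a constant $t_0$ and a deterministic algorithm that, given a multigraph on $t\geq t_0$ vertices with maximum degree $\Oh(\log t)$, returns in time $t^{1+o(1)}$ either a bipartition with both sides of size at least $t/4$ that is crossed by at most $t/100$ edges, or a set of at least $t/2$ vertices that induces a multigraph of expansion at least $1/t^{o(1)}$.
\end{theorem}

\begin{theorem}[{\cite[Corollary~1]{KW}}]\label{thm:kw}
For every graph $H$ and $\partial\subseteq V(H)$ there is a set of $\Oh(|\partial|^3)$ vertices that, for all $P,P',Z\subseteq\partial$, contains a minimum $(P,P')$-vertex cut of $H-Z$. Here cuts may intersect $P$ and $P'$.
\end{theorem}

\section{Clustering}\label{sec:cluster}

In this section we contract the graph in linear time. The difficult case is a set $Y$ whose removal leaves very many small components, which are nonadjacent and so cannot be contracted together. We assign almost all of them to neighbors in $Y$, in such a way that the components assigned to one vertex have few neighbors in total. We cannot afford to list the pairs of neighbors of a component, so the algorithm reads each neighborhood only a constant number of times.

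\begin{lemma}\label{lem:host}
Let $\tw(G)<k$, let $Y\subseteq V(G)$, and let $r\geq k$ and $d\geq1$ be integers. Let $\Cc$ be a family of components $C$ of $G-Y$ with $1\leq|N(C)|\leq r$. In time $\Oh(\|G\|)$ one can assign a \emph{host} in $N(C)$ to all but at most $\|G\|/2^d$ members $C$ of $\Cc$, so that for every $y\in Y$ the set
\[
\Gamma(y)=\{y\}\cup\bigcup\{N(C)\colon C\text{ has host }y\}
\]
has size at most $17r(d+1)$.
\end{lemma}
\begin{proof}
For each $y\in Y$ list the members of $\Cc$ adjacent to it, and let $\ell(y)$ be the length of this list. Then $\sum_y\ell(y)\leq\|G\|$. Ignore the vertices with $\ell(y)=0$, and give every other vertex the rank $\rho(y)=\lfloor\log_2\ell(y)\rfloor$. Initially all these vertices are \emph{alive} and all members of $\Cc$ are \emph{pending}.

The algorithm works in rounds $j=0,1,2,\ldots$, until no vertex is alive. In round $j$, the alive vertices $y$ with $\rho(y)\leq j$ act one after another. The vertex $y$ starts with an empty set $\Gamma_j(y)$ and resumes scanning its list where it last stopped. Each pending component $C$ it finds receives the host $y$ and ceases to be pending, and $N(C)$ is added to $\Gamma_j(y)$. As soon as $|\Gamma_j(y)|>16r$, the scan is interrupted and $y$ is \emph{saturated} in this round. If the list is exhausted without this happening, $y$ dies. At the end of round $j$, each saturated vertex of rank $j-d$ dies too, and the pending components on its list are \emph{abandoned}: they cease to be pending and get no host.

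A vertex acts in at most $d+1$ rounds, and $|\Gamma_j(y)|\leq17r$ in each of them. This gives the bound on $|\Gamma(y)|$.

We now count the abandoned components. Let $Y_j$ be the set of vertices alive at the start of round $j$, and let $a_j$ be the number of vertices saturated in that round, with $a_{-1}=0$. A dead vertex has no pending neighbor, so every component assigned in round $j$ has its neighborhood in $Y_j$. Contracting these components into their hosts gives a minor on $Y_j$ in which each saturated vertex has degree at least $16r$. By Lemma~\ref{lem:facts}(a), $16r\cdot a_j\leq2k|Y_j|$. Writing $n_j$ for the number of vertices of rank at least $j$, we get
\[
a_j\leq\frac{|Y_j|}{8}\leq\frac{a_{j-1}+n_j}{8}.
\]
Moreover, $\sum_j2^jn_j\leq\sum_y2^{\rho(y)+1}\leq2\|G\|$. Multiplying the displayed inequality by $2^j$ and summing gives $\sum_j2^ja_j\leq\frac14\sum_j2^ja_j+\frac14\|G\|$, that is,
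\begin{equation}\label{eq:sat}
\sum_j2^ja_j\leq\|G\|/3.
\end{equation}
A vertex of rank $j-d$ abandons fewer than $2^{j-d+1}$ components. Hence at most $2^{1-d}\sum_j2^ja_j\leq\|G\|/2^d$ components are abandoned.

For the running time, bucket the vertices by rank and keep the saturated ones in a list. By~\eqref{eq:sat} there are $\Oh(\log\|G\|)$ rounds. Each action either advances a scan or kills a vertex. Each list is scanned once, and each set $N(C)$ is inserted into at most one set $\Gamma_j(y)$, which we maintain using time stamps. The total time is $\Oh(\|G\|)$.
\end{proof}

The sets we contract can be large. What matters is that each can be represented by a small set of vertices, as in the following definition.

\begin{definition}\label{def:cluster}
A \emph{$\lambda$-clustering} of $G$ consists of a partition $\Qq$ of $V(G)$ into connected sets called \emph{clusters}, a set $K\subseteq V(G)$, and a \emph{guard} $g(Q)\subseteq K$ for each cluster $Q$, such that:
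\begin{enumerate}[(i)]
\item $Q\cap K\subseteq g(Q)\subseteq N[Q]$ and $|g(Q)|\leq\lambda$ for each $Q$, and $\sum_Q|g(Q)|\leq\|G\|$;
\item each component $D$ of $G-K$, called a \emph{crumb}, has at most $\lambda$ vertices, lies in one cluster $Q$, and satisfies $N(D)\subseteq g(Q)$.
\end{enumerate}
The \emph{quotient} is the minor on $\Qq$ obtained by contracting the clusters. For $\Rr\subseteq\Qq$, we write $V(\Rr)$ for the union of its clusters and $g(\Rr)$ for the union of their guards.
\end{definition}

\begin{lemma}\label{lem:cluster}
Let $G$ be connected with $\tw(G)<k$, and let $s$ be an integer with $k\leq s<|V(G)|$. Put $\lambda=34s(\lceil\log_2s\rceil+1)$. In time $\Oh(\|G\|)$ one can compute a $\lambda$-clustering with $\Oh(\|G\|/s)$ clusters, together with its quotient.
\end{lemma}
\begin{proof}
Compute a depth-first search tree, and let $Y$ be the set of vertices whose subtrees have more than $s$ vertices. Then $Y$ forms a subtree that contains the root, and at most $|V(G)|/s$ of its vertices have no child in $Y$. So $Y$ splits into at most $|V(G)|/s$ disjoint paths. Since a depth-first search tree has no cross edges, each component of $G-Y$ has at most $s$ vertices.

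At most $\|G\|/s$ of these components have more than $s$ neighbors. Apply Lemma~\ref{lem:host} to the others, with $r=s$ and $d=\lceil\log_2s\rceil$. Altogether at most $2\|G\|/s$ components have no host. Each of them becomes a cluster that is its own guard. Let $K$ consist of these components and $Y$. Thus the crumbs are exactly the hosted components.

We have $|\Gamma(y)|\leq\lambda/2$ and $\sum_y|\Gamma(y)|\leq|Y|+|E(G)|$. Greedily cut each of the paths into maximal segments $I$ with $\sum_{y\in I}|\Gamma(y)|\leq\lambda$. This sum exceeds $\lambda/2\geq s$ for all but the last segment of each path, so there are $\Oh(\|G\|/s)$ segments. Each segment $I$, together with the components hosted by its vertices, becomes a cluster with guard $\bigcup_{y\in I}\Gamma(y)$. Conditions (i) and (ii) hold by construction. The quotient is computed by bucket sorting the edges.
\end{proof}

Next we record how cuts and decompositions of the quotient translate to $G$.

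\begin{lemma}\label{lem:lift}
Fix a $\lambda$-clustering of $G$ with quotient $H$. Let $\Ww\subseteq\Qq$ and $X=g(\Ww)$.
\begin{enumerate}[(a)]
\item For $Q\in\Ww$, the set $Q\setminus X$ is a union of crumbs, and each of them is a component of $G-X$.
\item If $\Rr\subseteq\Qq\setminus\Ww$ and $N_H(\Rr)\subseteq\Ww$, then $N_G(V(\Rr)\setminus X)\subseteq g(N_H(\Rr))$.
\item From a tree decomposition of $H-\Ww$ of size $\sigma$ with bags of size at most $w$, one can compute in time $\Oh(\sigma+\|G\|)$ a tree decomposition of $G-X$ with bags of size at most $3w\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $Q\cap K\subseteq g(Q)\subseteq X\subseteq K$ and condition (ii).

For (b), let $u\in N_G(V(\Rr)\setminus X)$ have a neighbor $v\in V(\Rr)\setminus X$. If $u\in V(\Rr)$, then $u\in X$, so $u\in g(Q)\subseteq N[Q]$ for some $Q\in\Ww$, and this $Q$ belongs to $N_H(\Rr)$. Otherwise, $u$ lies in a cluster $Q\in N_H(\Rr)\subseteq\Ww$. It cannot lie in a crumb of $Q$, as then $v\in g(Q)\subseteq X$. Hence $u\in Q\cap K\subseteq g(Q)$.

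For (c), first apply Lemma~\ref{lem:chunk} with $\mu(Q)=|g(Q)|$ and $L=w\lambda$. Each bag of the new decomposition has weight at most $3w\lambda$, and the weights of all its bags sum to $\Oh(\|G\|)$. Replace each cluster $Q$ in each bag by $g(Q)\setminus X$. For $v\in K\setminus X$, the clusters whose guards contain $v$ are the cluster of $v$ and some of its neighbors, all outside $\Ww$. So the nodes containing $v$ form a nonempty subtree. Adjacent vertices of $K\setminus X$ lie in equal or adjacent clusters, and hence share a bag. Finally, for each crumb $D$ add a leaf with bag $N[D]\setminus X$, of size at most $2\lambda$. Attach it to a node that contained the cluster of $D$, or anywhere if this cluster is in $\Ww$. These leaves have total size $\Oh(\|G\|)$.
\end{proof}

As a first application, any decomposition algorithm that is linear in $n$ lets us divide a graph into small pieces in truly linear time. The important feature is that the bound $b$ below does not depend on $L$.

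\begin{lemma}\label{lem:divide}
Suppose that connected graphs of treewidth below $k$ can be decomposed with bags of size at most $w$ in time $\Oh(f)$ per vertex, where $f\geq k$. Then the following holds for some $b=\Oh(wf\log f)$. Given a connected $n$-vertex graph $G$ with $\tw(G)<k$ and an integer $L$ with $b\leq L\leq n$, one can compute in time $\Oh(\|G\|)$ a set $X$ of $\Oh(bn/L)$ vertices and a partition of $V(G)\setminus X$ into $\Oh(bn/L)$ sets $R$, each with
\[
|R|\leq2L,\qquad N(R)\subseteq X,\qquad |N(R)|\leq b.
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be as in Lemma~\ref{lem:cluster} for $s=f$, put $b=2w\lambda$, and compute the clustering. The quotient has $\Oh(\|G\|/f)$ vertices, so we can decompose it in time $\Oh(\|G\|)$. Apply Lemma~\ref{lem:chunk} to this decomposition with $\mu(Q)=|Q|$ and the given $L$. Let $\Ww$ be the union of the marked bags, so that $|\Ww|\leq2wn/L$, and put $X=g(\Ww)$.

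For each part $\Rr$ returned by Lemma~\ref{lem:chunk}, output $V(\Rr)\setminus X$. By Lemma~\ref{lem:lift}(b), this set has at most $2w\lambda$ neighbors, all in $X$. For each $Q\in\Ww$, pack the crumbs of $Q$ into sets of size at most $2L$, all but one of size at least $L$, and output these. Their neighbors lie in $g(Q)$.
\end{proof}

\section{Balanced separators}\label{sec:sep}

We need a version of the cut-matching game with terminals and vertex costs. The entropy argument below is due to Khandekar et al.~\cite{KKOV}; we repeat it because our matchings are not perfect. Let $\beta(t)=2^{\lceil c_0(1+\log_2t)^{6/7}\rceil}$, for a sufficiently large constant $c_0$. In particular, $\beta(t)\geq t_0$.

\begin{lemma}\label{lem:game}
Let $H$ be a graph with positive integer vertex costs $c$, let $T\subseteq V(H)$ have size $t\geq t_0$, and let $q$ be a positive integer. One can compute one of the following:
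\begin{enumerate}[(1)]
\item a separation $(A,S,B)$ with $c(S)\leq t/(8q)$ and $|A\cap T|,|B\cap T|\leq\frac78t$; or
\item a set $T_0\subseteq T$ with $|T_0|\geq t/2$ such that every separation $(A,S,B)$ of $H$ satisfies
\[
\min(|T_0\setminus A|,|T_0\setminus B|)\leq q\beta(t)\cdot c(S).
\]
\end{enumerate}
This can be done in time $\|H\|^{1+o(1)}$, and also in time $t^{\Oh(1)}\cdot\|H\|$.
\end{lemma}
\begin{proof}
We maintain a multigraph $\Omega$ on $T$, initially edgeless. In each round we apply Theorem~\ref{thm:player} to $\Omega$. If it returns a bipartition $(P,P')$, we compute a maximum $(q,1)$-flow from $P$ to $P'$ in $H$.

Suppose the flow has fewer than $t/8$ paths. By~\eqref{eq:cut} we obtain a separation with $q\cdot c(S)+|P\cap B|+|P'\cap A|<t/8$. Then $|P\cap A|\geq t/4-|S|-|P\cap B|>t/8$, and likewise $|P'\cap B|>t/8$. This is outcome (1). Otherwise, the endpoints of the paths form a matching of size at least $t/8$ between $P$ and $P'$. We add it to $\Omega$ and start the next round.

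\begin{claim}
At most $40\ln t$ matchings are added.
\end{claim}
\begin{proof}
Give each $v\in T$ a probability distribution $p_v$ on $T$, initially concentrated on $v$. When an edge $vv'$ is added, replace both $p_v$ and $p_{v'}$ by their average. The sum of the entropies of the $p_v$ never decreases and lies between $0$ and $t\ln t$.

Consider a round with bipartition $(P,P')$, and the quantity $\sum_{v\in P}p_v(P')+\sum_{v\in P'}p_v(P)$. It was initially $0$. Only edges between $P$ and $P'$ have changed it, each by at most $1$, so at the start of the round it is at most $t/100$. Hence at least $t/8-t/50\geq t/10$ new edges $vv'$, with $v\in P$, satisfy $p_v(P')+p_{v'}(P)\leq\frac12$. For such an edge, $p_v$ and $p_{v'}$ are at total variation distance at least $\frac12$, so each is at distance at least $\frac14$ from their average. The entropy gain is the sum of their Kullback--Leibler divergences from the average, which is at least $\frac14$ by Pinsker's inequality. Thus each round gains at least $t/40$.
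\cqed\end{proof}

So $\Omega$ always has maximum degree $\Oh(\log t)$, and the time bounds follow. Unless we reach outcome (1), Theorem~\ref{thm:player} eventually returns a set $T_0$ of size at least $t/2$ that induces expansion at least $\psi=1/t^{o(1)}$. Let $(A,S,B)$ be any separation. Each edge of $\Omega$ between $T_0\cap A$ and $T_0\setminus A$ comes from a path that meets $S$, so there are at most $40\ln t\cdot q\cdot c(S)$ such edges. Therefore
\[
\min(|T_0\cap A|,|T_0\setminus A|)\leq 40\ln t\cdot q\cdot c(S)/\psi.
\]
As $|T_0\setminus B|\leq|T_0\cap A|+c(S)$, we have outcome (2).
\end{proof}

\begin{lemma}\label{lem:balsep}
Let $\tw(H)<k$ and let $T\subseteq V(H)$ with $|T|\leq t$. Within either time bound of Lemma~\ref{lem:game}, one can find a set $S$ of at most $7k\beta(t)$ vertices such that each component of $H-S$ contains at most $\frac78|T|$ vertices of $T$.
\end{lemma}
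\begin{proof}
If $|T|\leq7k\beta(t)$, take $S=T$. Otherwise apply Lemma~\ref{lem:game} with unit costs and $q=\lfloor|T|/(7k\beta(t))\rfloor$. Outcome (2) is impossible: a balanced separation for $T_0$ from Lemma~\ref{lem:facts}(b) would give $|T|/6\leq|T_0|/3\leq q\beta(t)k\leq|T|/7$. In outcome (1) we have $|S|\leq|T|/(8q)\leq2k\beta(t)$.
\end{proof}

The recursive scheme of~\cite{RS,Reed} now gives two decomposition algorithms. We will use the first on graphs of size $k^{\Oh(1)}$, and the second on graphs of size $2^{k^{\Oh(1)}}$.

\begin{lemma}\label{lem:rec}
Given an $n$-vertex graph $H$ with $\tw(H)<k$, one can compute a tree decomposition
\begin{enumerate}[(a)]
\item with bags of size $k\cdot n^{o(1)}$ in time $\|H\|^{1+o(1)}$;
\item with bags of size $k^{1+o(1)}$ in time $k^{\Oh(1)}\cdot n\log^2(2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=7k\beta(t)$, where $t$ is chosen as follows. In (a), $t=n$. In (b), $t=\Oh(k^2)$ is large enough that $16\eta\leq t$ and that the bags in Theorem~\ref{thm:known}(a) have size at most $t$.

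A recursive call receives a nonempty connected set $C$ with $|N(C)|\leq16\eta$ and a set $W\subseteq C$ with $|W|\leq t$. It returns a decomposition of $H_C$ whose root bag contains $N(C)$. We start from the components of $H$, with $W=\emptyset$.

If $W$ is empty, the call first \emph{resets} it. In (a) it takes $W=C$. In (b) it decomposes $H[C]$ by Theorem~\ref{thm:known}(a), and takes for $W$ a bag whose removal leaves components of size at most $|C|/2$. The bag at a deepest node whose subtree contains the tops of more than half of the vertices has this property. In both cases $W$ becomes nonempty.

Next, apply Lemma~\ref{lem:balsep} in $H_C$ twice, to $N(C)$ and to $W$, and let $S$ be the union of the two separators. Create a root bag $N(C)\cup S$, of size at most $18\eta$. For each component $C'$ of $H[C\setminus S]$, recurse on $(C',W\cap C')$ and attach the result to the root. The vertices of $N(C')\setminus S$ belong to $N(C)$ and lie in one component of $H_C-S$. Hence $|N(C')|\leq\frac78\cdot16\eta+2\eta=16\eta$, as required.

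The set $W$ shrinks by a factor of $\frac78$ at each level, so it is empty $\Oh(\log t)$ levels after a reset. By then $|C|$ has at least halved. Thus the depth is $\Oh(\log t\cdot\log n)$. The sets $C$ on one level are disjoint, so their graphs $H_C$ have total size $\Oh(\|H\|)$. One level therefore costs $\|H\|^{1+o(1)}$ in (a), using the first time bound of Lemma~\ref{lem:game}, and $k^{\Oh(1)}\cdot n\log(2n)$ in (b), using the second.
\end{proof}

\section{Approximating treewidth in time $k^{\Oh(1)}\cdot n$}\label{sec:inner}

Here we prove Theorem~\ref{thm:inner}. The plan is to find a supertorso of treewidth $\Oh(k)$ on so few vertices that Korhonen's algorithm can handle it in time $\Oh(n)$. Let $w=k^{1+o(1)}$ be the bound on the bag size in Lemma~\ref{lem:rec}(b).

\begin{definition}
A set $R\subseteq V(G)$ is \emph{linked} if every separation $(A,S,B)$ of $G_R$ satisfies
\begin{equation}\label{eq:linked}
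\min(|N(R)\cap A|,|N(R)\cap B|)\leq|S\cap R|.
\end{equation}
\end{definition}

We first show that this property can be tested with only an additive exponential term.

\begin{lemma}\label{lem:test}
Let $\tw(G)<k$, and let $R\subseteq V(G)$ satisfy $|N(R)|\leq2w$ and $|R|\leq 2L$. In time $k^{\Oh(1)}\cdot\|G_R\|\log^2(2L)+2^{k^{\Oh(1)}}$ one can conclude that $R$ is linked, or find a separation that violates~\eqref{eq:linked}.
\end{lemma}
\begin{proof}
For a graph $J$, a set $\partial\subseteq V(J)$, and a partition $(P,Z,P')$ of $\partial$, let $\kappa_J(P,Z,P')$ be the least $|S|$ over the separations $(A,S,B)$ of $J$ with $Z\subseteq S$, $P\cap B=\emptyset$, and $P'\cap A=\emptyset$. Equivalently, it is $|Z|$ plus the size of a minimum $(P,P')$-vertex cut of $J-Z$. Two graphs are \emph{equivalent on $\partial$} if these values agree for all partitions of $\partial$.

\begin{claim}\label{cl:replace}
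Let $J_1$ and $J_1'$ be equivalent on $\partial$, and let $J_2$ share only vertices of $\partial$ with each of them. Then $J_1\cup J_2$ and $J_1'\cup J_2$ are equivalent on every $\partial'\subseteq\partial\cup V(J_2)$.
\end{claim}
\begin{proof}
Take a separation $(A,S,B)$ of $J_1\cup J_2$, and let $(P,Z,P')$ be its trace on $\partial$. Replace its restriction to $J_1$ by a separation of $J_1'$ that attains $\kappa_{J_1'}(P,Z,P')\leq|S\cap V(J_1)|$. Each vertex of $\partial\cup V(J_2)$ either stays in its part or moves into the separator. So we get a separation of $J_1'\cup J_2$, whose separator is no larger, and which obeys all constraints on $\partial'$ that $(A,S,B)$ obeyed. The other direction is symmetric.
\cqed\end{proof}

If $|\partial|\leq3w$, then $J$ is equivalent on $\partial$ to a graph with at most $h=\Oh(w^3)$ vertices, where we take $h\geq3w$. Indeed, keep $\partial$ and the set from Theorem~\ref{thm:kw}, and join two kept vertices whenever $J$ has a path between them with no kept internal vertex. A set of kept vertices separates $P$ from $P'$ in this graph exactly when it does so in $J$. By exhaustive search, in time $2^{\Oh(h^2)}$, we tabulate a small equivalent graph for every labeled graph on at most $2h$ vertices and every such $\partial$. We store the table as a trie, so that a lookup takes time $k^{\Oh(1)}$.

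Decompose $G_R$ by Lemma~\ref{lem:rec}(b) and add $N(R)$ to every bag. The bags now have size at most $3w$. For each node $x$, in bottom-up order, we compute a graph $J_x$ with at most $h$ vertices that is equivalent on $B_x$ to the subgraph of $G_R$ induced by the bags at and below $x$. Start with $G_R[B_x]$. For each child $y$ in turn, take the union with $J_y$, giving fresh names to its vertices outside $B_y$, and reduce the result by a table lookup with $\partial=B_x$. This is correct by Claim~\ref{cl:replace}. At the root we get a graph with at most $h$ vertices that is equivalent to $G_R$ on the root bag, and hence on $N(R)$.

Using this graph, we search in time $2^{k^{\Oh(1)}}$ for a partition $(P,Z,P')$ of $N(R)$ with
\[
\kappa_{G_R}(P,Z,P')<|Z|+\min(|P|,|P'|).
\]
The trace on $N(R)$ of any separation violating~\eqref{eq:linked} is such a partition, so $R$ is linked if there is none. If there is one, we find a separation $(A,S,B)$ of $G_R$ attaining $\kappa_{G_R}(P,Z,P')$ by $\Oh(w)$ flow augmentations. It satisfies $|S\cap R|<|P|-|S\cap P|=|N(R)\cap A|$, and symmetrically for $B$. So it violates~\eqref{eq:linked}.
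\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
We may assume that $G$ is connected and has at most $kn$ edges. Let $L=2^{k^{c}}$ for a large constant $c$. If $n<L$, then Lemma~\ref{lem:rec}(b) is already fast enough, so assume $n\geq L$. Below, $F$ denotes a bound of the form $2^{k^{\Oh(1)}}$ that does not depend on $c$.

Apply Lemma~\ref{lem:divide}, using Theorem~\ref{thm:known}(b) as the subroutine, so that $b=2^{\Oh(k)}$. We get a set $X$ and a partition of the other vertices into parts $R$ with $N(R)\subseteq X$. We refine this partition twice, always keeping the neighborhoods of the parts in $X$.

First, decompose each $G_R$ by Lemma~\ref{lem:rec}(b). Apply Lemma~\ref{lem:chunk} to this decomposition with threshold $1$, giving weight $1$ to the vertices of $N(R)$ and weight $0$ to the others. The marked bags then cover $N(R)$. Add them to $X$, and replace $R$ by the $\Oh(b)$ resulting parts. Each new part has at most $2w$ neighbors.

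Second, test each part $R$ by Lemma~\ref{lem:test}. If a separation $(A,S,B)$ violates~\eqref{eq:linked}, add $S\cap R$ to $X$ and recurse on $R\cap A$ and $R\cap B$. We have $N(R\cap A)\subseteq(N(R)\setminus B)\cup(S\cap R)$, which is smaller than $N(R)$, and symmetrically for $B$. So the recursion has depth at most $2w$, and each split adds at most $w$ vertices to $X$. Consequently, both $|X|$ and the number of parts ever considered are at most $Fn/L$.

Now all parts are linked. Let $\widehat G$ be the supertorso obtained from $G[X]$ by making $N(R)$ a clique for each part $R$. Let $U\subseteq X$, and let $(A,S,B)$ be a separation of $G$ that is balanced for $U$, with $|S|\leq k$. Restrict it to $X$, and for each part $R$ move the smaller of $N(R)\cap A$ and $N(R)\cap B$ into the separator. The result is a separation of $\widehat G$ that is balanced for $U$. By~\eqref{eq:linked}, its separator has size at most $|S\cap X|+\sum_R|S\cap R|\leq k$. Hence $\tw(\widehat G)\leq4k$ by Lemma~\ref{lem:facts}(c).

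Decompose $\widehat G$ by Theorem~\ref{thm:known}(b), decompose the components of $G-X$ by Lemma~\ref{lem:rec}(b), and apply Lemma~\ref{lem:glue}. The width is $k^{1+o(1)}$. The parts on each level of the refinement are disjoint and have at most $2L$ vertices. So the total time is $k^{\Oh(1)}\cdot n\log^2L+F^{\Oh(1)}\cdot n/L$, which is $k^{\Oh(1)}\cdot n$ once $c$ is large enough.
\end{proof}

\section{Approximating treewidth in linear time}\label{sec:main}

We are ready to prove Theorem~\ref{thm:main}. Under the promise $\tw(G)<k$, we have to compute a tree decomposition of width $k^{2+o(1)}$ in time $\Oh(\|G\|)$. We treat the components separately, so let $G$ be connected. If $G$ has at most $k^2$ vertices, we return a single bag.

The algorithm has two parameters, $L=k^{\Oh(1)}$ and $s=k^{1+o(1)}$ with $s\geq k$, which we fix at the end of the proof. Let $\lambda=\Oh(s\log s)=k^{1+o(1)}$ be as in Lemma~\ref{lem:cluster}. By increasing $k$ to a suitable constant, we may assume that $\max(2k,t_0)\leq\lambda\leq k^2$. In the estimates below, the exponents in terms $k^{\Oh(1)}$ depend on neither $L$ nor $s$.

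\paragraph*{Contracting and dividing.} Apply Lemma~\ref{lem:cluster}. Let $H$ be the quotient, and let $\nu=\Oh(\|G\|/s)$ be its number of vertices. Note that $\|H\|=\Oh(k\nu)$. We will select a set $\Ww$ of clusters and compute a supertorso on $X=g(\Ww)$. If $\nu<L$, put $\Ww=\emptyset$ and go directly to the paragraph on assembling the decomposition.

Otherwise, apply Lemma~\ref{lem:divide} to $H$, using Theorem~\ref{thm:inner} as the subroutine, so that $b=k^{\Oh(1)}$. We get an initial set $\Ww$ of $\Oh(b\nu/L)$ clusters, and a partition of the other clusters into $\Oh(b\nu/L)$ sets $\Rr$ with $|\Rr|\leq2L$, $N_H(\Rr)\subseteq\Ww$, and $|N_H(\Rr)|\leq b$.

\paragraph*{Splitting the pieces.} A \emph{piece} is a pair $(\Rr,T)$, where $\Rr$ is a set of clusters and $T\subseteq g(\Ww)$ is a set of vertices of $G$, called \emph{terminals}, such that
\begin{equation}\label{eq:inv}
N_H(\Rr)\subseteq\Ww\qquad\text{and}\qquad g(N_H(\Rr))\cap N_G[V(\Rr)]\subseteq T.
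\end{equation}
These conditions remain true when $\Ww$ grows. The initial pieces are the pairs $(\Rr,g(N_H(\Rr)))$, for the sets $\Rr$ above. Each has at most $b\lambda$ terminals.

The \emph{network} of a piece is obtained from $H[\Rr]$ by adding a node for each terminal $u$, adjacent to all $Q\in\Rr$ with $u\in N_G[Q]$. A cluster has cost $\lambda$ and a terminal has cost $1$. Thus the cost of a node bounds the number of terminals that cutting it puts on each side.

View a terminal $u$ as the set $\{u\}$. Then the nodes of the network are connected subsets of $V(G)$, each vertex of $G$ is in at most two of them, and adjacent nodes intersect or are joined by an edge of $G$. Replacing each vertex in an optimal decomposition of $G$ by the nodes containing it shows that the network has treewidth below $2k$. In particular, it has at most $2k(|\Rr|+|T|)$ edges.

To \emph{split} a piece along a separation $(A,S,B)$ of its network, we add $\Rr\cap S$ to $\Ww$ and create two children:
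\[
(\Rr_A,T_A)=\bigl(\Rr\cap A,\ (T\setminus B)\cup g(\Rr\cap S)\bigr),\qquad
(\Rr_B,T_B)=\bigl(\Rr\cap B,\ (T\setminus A)\cup g(\Rr\cap S)\bigr).
\]
Let us check~\eqref{eq:inv} for the first child; the second is symmetric. Take $Q\in N_H(\Rr_A)$. If $Q\in\Rr$, then $Q\in S$, so $Q\in\Ww$ and $g(Q)\subseteq T_A$. Otherwise $Q\in N_H(\Rr)\subseteq\Ww$. In this case any $u\in g(Q)\cap N_G[V(\Rr_A)]$ is a terminal of the parent. It is adjacent in the network to a cluster of $A$, so $u\in T\setminus B$. Note also that $|T_A|\leq|T\cap A|+c(S)$ and $|T_B|\leq|T\cap B|+c(S)$.

Each piece is processed as follows, where $t=|T|$. If $t\leq\lambda$, the piece is a leaf of the recursion. Otherwise, we apply Lemma~\ref{lem:game} to its network and the set $T$, with $q=2$.

\medskip
\noindent\textbf{Case (1):} We obtain a separation. Split along it and process both children. Each has at most $\frac78t+\frac1{16}t=\frac{15}{16}t$ terminals.

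\medskip
\noindent\textbf{Case (2):} We obtain a set $T_0$. Let $P=T\setminus T_0$. Compute a maximum $(8,8)$-flow from $P$ to $T_0$ and a separation $(A,S,B)$ minimizing~\eqref{eq:cut}. Comparing with the separation that has all nodes in $B$, we get
\[
8c(S)+|P\cap B|+8|T_0\cap A|\leq|P|\leq t/2.
\]
Split along this separation. We have $|T_A|\leq|P|+|T_0\cap A|+c(S)\leq\frac9{16}t$, and we process this child further. The child $(\Rr_B,T_B)$ has at most $2t$ terminals. It becomes a leaf, which we call \emph{certified}.

\medskip
From now on, $\Ww$ denotes the final set of selected clusters and $X=g(\Ww)$. The sets $\Rr$ of the leaves partition $\Qq\setminus\Ww$.

\begin{claim}\label{cl:time}
The recursion has depth $\Oh(\log k)$, and $|X|\leq k^{\Oh(1)}\nu/L$. If $L$ is a sufficiently large constant power of $k$, then the recursion takes time $\Oh(\|G\|)+k^{1+o(1)}\cdot\nu$.
\end{claim}
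\begin{proof}
The number of terminals starts at no more than $b\lambda$, drops by a constant factor in each child that is processed further, and exceeds $\lambda$ in each piece that is split. So the depth is $\Oh(\log b)=\Oh(\log k)$. Each initial piece therefore has $k^{\Oh(1)}$ descendants, each with at most $2b\lambda$ terminals. Hence the number of pieces, and the sum of $|T|$ over all pieces, are at most $k^{\Oh(1)}\nu/L$. Each vertex of $X$ is a terminal of some piece or lies in the guard of an initially selected cluster. This bounds $|X|$.

The sets $\Rr$ on one level are disjoint. So for large $L$ the networks have $\Oh(\nu\log k)$ nodes and $\Oh(k\nu\log k)$ edges in total. Each network has size $\Oh(kL)$, which is polynomial in $k$. Thus all flow computations and calls to Lemma~\ref{lem:game} take total time $k^{1+o(1)}\cdot\nu$.

It remains to account for constructing the networks. For the initial pieces, one scan of the vertices of each set $V(\Rr)$ and their incident edges suffices. A child inherits its edges from its parent $(\Rr,T)$, except those at the \emph{new} terminals $u\in g(\Rr\cap S)\setminus T$. For each of these we scan the adjacency list of $u$ in $G$. We show that a vertex $u$ is new in at most one split, so that these scans take time $\Oh(\|G\|)$.

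Let $Q_u$ be the cluster containing a new terminal $u$. We have $u\in g(Q_u)\cap N_G[V(\Rr)]$. If $Q_u$ were not in $\Rr$, it would be in $N_H(\Rr)$, and~\eqref{eq:inv} would give $u\in T$. So $Q_u\in\Rr$. The pieces containing $Q_u$ form a descending path in the recursion. After this split, $u$ is a terminal in all later pieces on this path, because it is adjacent to $Q_u$ in their networks. Hence it is never new again.
\cqed\end{proof}

The next claim is the reason for using two different costs. The factor $\lambda$ multiplies only the number of separator vertices inside the piece. The terminals, which may be shared by many pieces, contribute only an additive $k$. Let $\beta=\beta(bk^2)=k^{o(1)}$.

\begin{claim}\label{cl:cert}
Let $(\Rr_B,T_B)$ be a certified leaf with parent $(\Rr,T)$. Every separation $(A^*,S^*,B^*)$ of $G$ with $|S^*|\leq k$ satisfies
\[
\min(|T_B\cap A^*|,|T_B\cap B^*|)\leq26\beta\cdot\bigl(k+\lambda\,|S^*\cap V(\Rr)|\bigr).
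\]
\end{claim}
\begin{proof}
We use the notation of Case (2), and put $\gamma=k+\lambda|S^*\cap V(\Rr)|$. Define a partition $(A',S',B')$ of the network of the parent as follows. A node goes to $S'$ if it meets $S^*$. Otherwise it is contained in $A^*$ or in $B^*$, and goes to $A'$ or $B'$ accordingly. This is a separation with $c(S')\leq\gamma$. By Lemma~\ref{lem:game}, after possibly exchanging $A^*$ and $B^*$, we have $|T_0\setminus B'|\leq2\beta\gamma$. In particular, at most $2\beta\gamma$ vertices of $T_0$ lie in $A^*$.

Each vertex $u\in T_B\setminus T_0$ belongs to $P\cap B$, to $P\cap S$, or to $g(Q)$ for some $Q\in\Rr\cap S$. Assign to $u$ a path of the $(8,8)$-flow that starts at $u$, contains $u$, or contains $Q$, respectively. By tightness, and since $|g(Q)|\leq\lambda=c(Q)$, distinct vertices can be given distinct paths.

If $u\in A^*$, then its path contains a node outside $B'$. This is clear in the first two cases. In the third, $u\in N_G[Q]$ rules out $Q\subseteq B^*$. So the path meets $S'$, or else it lies within $A'$ and ends in $T_0\cap A'$. At most $8\gamma$ paths are of the first kind, and at most $8\cdot2\beta\gamma$ are of the second. Altogether, $|T_B\cap A^*|\leq2\beta\gamma+8\gamma+16\beta\gamma\leq26\beta\gamma$.
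\cqed\end{proof}

\paragraph*{Building a supertorso.} If $X=\emptyset$, there is nothing to do in this step. Otherwise, each component $C$ of $G-X$ has a neighbor in $X$. Call $C$ \emph{wide} if $|N(C)|>\lambda$, and \emph{narrow} otherwise.

By Lemma~\ref{lem:lift}(a) and (b), each component is a crumb of a cluster in $\Ww$, or is contained in $V(\Rr)\setminus X$ for a leaf $(\Rr,T)$. In the first case it is narrow. In the second case, Lemma~\ref{lem:lift}(b) and~\eqref{eq:inv} give $N(C)\subseteq T$. So every wide component belongs to a certified leaf, and has at most $2b\lambda$ neighbors. If there are $z$ wide components, contracting them gives a minor with $|X|+z$ vertices and at least $2kz$ edges. Hence $z\leq|X|$.

The narrow components may be too numerous for us to turn each of their neighborhoods into a clique separately. We therefore apply Lemma~\ref{lem:host} to them, with $Y=X$, $r=\lambda$, and $d=\lceil2\log_2\lambda\rceil$. Let $\widehat G$ be obtained from $G[X]$ by adding a clique on $\Gamma(x)$ for each $x\in X$, and a clique on $N(C)$ for each component $C$ without a host, including all the wide ones. This is a supertorso on $X$.

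Each set $\Gamma(x)$ has size $\Oh(\lambda\log\lambda)$. At most $\|G\|/\lambda^2$ narrow components have no host, and each contributes at most $\lambda^2$ edges. Removing duplicates by bucket sort, we construct $\widehat G$ in time $\Oh(\|G\|)+k^{\Oh(1)}|X|$.

\begin{claim}\label{cl:tw}
$\tw(\widehat G)=\Oh(\beta k\lambda\log k)=k^{2+o(1)}$.
\end{claim}
\begin{proof}
Let $U\subseteq X$, and let $(A^*,S^*,B^*)$ be a separation of $G$ that is balanced for $U$, with $|S^*|\leq k$. Call an added clique \emph{broken} if it meets both $A^*$ and $B^*$.

Associate with $\Gamma(x)$ the set consisting of $x$ and the components it hosts, and with an added clique $N(C)$ the set $C$. These sets are connected and pairwise disjoint, and each added clique lies in the closed neighborhood of its set. Hence the set associated with a broken clique meets $S^*$, and at most $k$ cliques are broken.

Restrict the separation to $X$, and repair the broken cliques as follows. A broken clique that does not come from a wide component is moved into the separator entirely. This adds $\Oh(k\lambda\log\lambda)$ vertices. The other broken cliques are contained in the terminal sets of at most $k$ certified leaves. For each such leaf $(\Rr_B,T_B)$, move the smaller of $T_B\cap A^*$ and $T_B\cap B^*$ into the separator. Distinct certified leaves have distinct parents, and each vertex of $S^*$ lies in $V(\Rr)$ for only $\Oh(\log k)$ pieces $(\Rr,T)$. By Claim~\ref{cl:cert}, this adds at most
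\[
26\beta\cdot\bigl(k\cdot k+\lambda\cdot\Oh(k\log k)\bigr)
\]
vertices. No added clique now meets both sides. So we have a separation of $\widehat G$ that is balanced for $U$, with a separator of size $\Oh(\beta k\lambda\log k)$. Lemma~\ref{lem:facts}(c) completes the proof.
\cqed\end{proof}

\paragraph*{Assembling the decomposition.} If $X\neq\emptyset$, apply Theorem~\ref{thm:inner} to $\widehat G$, with a parameter just above the bound of Claim~\ref{cl:tw}. For large $k$ this parameter is at most $k^3$. So we get bags of size $k^{2+o(1)}$ in time $k^{\Oh(1)}|X|$.

Each component of $H-\Ww$ has at most $2L$ vertices. Applying Lemma~\ref{lem:rec}(a) to each of them gives a decomposition of $H-\Ww$ with bags of size $k^{1+o(1)}$, in total time $k^{1+o(1)}\cdot\nu$. Lemma~\ref{lem:lift}(c) turns it into a decomposition of $G-X$ with bags of size $k^{1+o(1)}\cdot\lambda=k^{2+o(1)}$. Finally, Lemma~\ref{lem:glue} combines the two into a tree decomposition of $G$ of width $k^{2+o(1)}$ and size $\Oh(|V(G)|)$.

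\paragraph*{Running time.} By Claim~\ref{cl:time} and the bounds above, the total time is
\[
\Oh(\|G\|)+k^{\Oh(1)}\cdot\nu/L+k^{1+o(1)}\cdot\nu.
\]
The parameter $s$ enters the coefficients of the last two terms only through the assumptions that $\lambda\leq k^2$ and that the parameter used for $\widehat G$ is at most $k^3$. We can therefore fix the constants in the following order.

First, choose for $L$ a constant power of $k$ that is at least $b$, is large enough for Claim~\ref{cl:time}, and makes the second term $\Oh(\nu)$. The third term is then at most $k\cdot2^{c_1\log^{6/7}k}\cdot\nu$, for an absolute constant $c_1$. Next, put $s=k\cdot2^{\lceil c_1\log^{6/7}k\rceil}$. Finally, choose the constant lower bound on $k$ so that the assumptions hold. Since $\nu=\Oh(\|G\|/s)$, the total time is $\Oh(\|G\|)$. Removing the promise as explained in Section~\ref{sec:prelims} completes the proof of Theorem~\ref{thm:main}.\qed

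\section{Conclusions}\label{sec:concl}

We have shown that, given $k$, a tree decomposition of width $k^{2+o(1)}$ of a graph of treewidth below $k$ can be found in time proportional to that of reading the graph. Several questions remain.

The subpolynomial factor in the width comes mostly from Theorems~\ref{thm:flow} and~\ref{thm:player}. The exponent $2$ seems harder to improve with our method, because a factor $k$ is lost in three places whose losses add up. The quotient may have about $k$ edges per vertex, a host may collect about $k$ neighbors, and $k$ pieces may all share the same $k$ terminals.

\medskip
\noindent\textbf{Q1.} Can width $\Oh(k^2)$, or even $k^{2-\delta}$ for some $\delta>0$, be achieved in time $\Oh(n+m)$?

\medskip
\noindent\textbf{Q2.} Can width $k^{1+o(1)}$ be achieved in time $k^{o(1)}\cdot(n+m)$?

\medskip
Our algorithm uses $k$ to decide how far to contract. When $k$ is not known, trying $k=2,4,8,\ldots$ gives width $(\tw(G)+2)^{2+o(1)}$ in time $\Oh((n+m)\log(\tw(G)+2))$.

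\medskip
\noindent\textbf{Q3.} Can a decomposition of width polynomial in $\tw(G)$ be found in time $\Oh(n+m)$ when no bound on the treewidth is given?

\begin{thebibliography}{99}\small

\bibitem{BPS} A.~Bernstein, M.~Probst Gutenberg, and T.~Saranurak. Deterministic decremental SSSP and approximate min-cost flow in almost-linear time. In \emph{FOCS}, 2021.

\bibitem{Bod96} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6), 1996.

\bibitem{BDDFLP} H.~L. Bodlaender, P.~G. Drange, M.~S. Dregi, F.~V. Fomin, D.~Lokshtanov, and M.~Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. \emph{SIAM J. Comput.}, 45(2), 2016.

\bibitem{decflow} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, and S.~Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830, 2024. Conference version in \emph{FOCS}, 2024.

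\bibitem{detflow} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023. arXiv:2309.16629.

\bibitem{Bumpus} B.~M. Bumpus, R.~Downey, T.~Eagling-Vose, J.~Enright, M.~R. Fellows, D.~C. Kutner, L.~Larios-Jones, B.~Martin, F.~Rosamond, and E.~Yates. $O(n+f(k))$: Truly linear FPT. arXiv:2606.02492, 2026.

\bibitem{Chuzhoy} J.~Chuzhoy. On vertex sparsifiers with Steiner nodes. In \emph{STOC}, 2012.

\bibitem{CGLNPS} J.~Chuzhoy, Y.~Gao, J.~Li, D.~Nanongkai, R.~Peng, and T.~Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. In \emph{FOCS}, 2020. Numbering as in arXiv:1910.08025.

\bibitem{book} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

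\bibitem{DongYe} S.~Dong and G.~Ye. Faster min-cost flow and approximate tree decomposition on bounded treewidth graphs. In \emph{ESA}, 2024.

\bibitem{FHL} U.~Feige, M.~Hajiaghayi, and J.~R. Lee. Improved approximation algorithms for minimum weight vertex separators. \emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem{FLPSW} F.~V. Fomin, D.~Lokshtanov, M.~Pilipczuk, S.~Saurabh, and M.~Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. \emph{ACM Trans. Algorithms}, 14(3), 2018. Numbering as in arXiv:1511.01379.

\bibitem{KKOV} R.~Khandekar, S.~Khot, L.~Orecchia, and N.~K. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical Report UCB/EECS-2007-177, UC Berkeley, 2007.

\bibitem{KRV} R.~Khandekar, S.~Rao, and U.~Vazirani. Graph partitioning using single commodity flows. \emph{J. ACM}, 56(4), 2009.

\bibitem{KSJ} V.~Kolmogorov and J.~Spalding-Jamieson. Fast approximation algorithms for balanced edge and vertex separators. arXiv:2603.15782, 2026.

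\bibitem{Kor21} T.~Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{FOCS}, 2021. arXiv:2104.07463.

\bibitem{Kor25} T.~Korhonen. Dynamic treewidth in logarithmic time. In \emph{FOCS}, 2025.

\bibitem{KLS} T.~Korhonen, D.~Lokshtanov, and S.~Saurabh. Courcelle's theorem in truly linear FPT. arXiv:2607.11230, 2026.

\bibitem{KW} S.~Kratsch and M.~Wahlstr\"om. Representative sets and irrelevant vertices: new tools for kernelization. \emph{J. ACM}, 67(3), 2020. Numbering as in arXiv:1111.2195.

\bibitem{RST} H.~R\"acke, C.~Shah, and H.~T\"aubig. Computing cut-based hierarchical decompositions in almost linear time. In \emph{SODA}, 2014.

\bibitem{Reed} B.~A. Reed. Finding approximate separators and computing tree width quickly. In \emph{STOC}, 1992.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. XIII. The disjoint paths problem. \emph{J. Combin. Theory Ser.~B}, 63(1), 1995.

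\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3), 1983.

\end{thebibliography}
\end{document}
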